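\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled]{algorithm2e}
\usepackage[compact]{titlesec}

\newcommand{\greedy}{\textsc{Greedy}}
\newcommand{\enum}{\textsc{EnumGreedy}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\title{An Averaging Analysis of Submodular Greedy with Two Guesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedily extending every set of at most two elements gives a
$(1-e^{-1})$-approximation for monotone submodular maximization under a
knapsack constraint [Kulik, Schwartz and Shachnai 21; Feldman, Nutov and
Shoham 23]. We give a short, self-contained proof. It averages the classical
greedy bound over the three pairs formed by the three heaviest elements of an
optimal solution.
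\end{abstract}

\section{Introduction}

Submodular functions model goods whose added value shrinks as one's holdings
grow. Formally, a function $f:2^E\to\mathbb{R}$ on a finite ground set $E$ is
\emph{submodular} if $f(S)+f(T)\geq f(S\cup T)+f(S\cap T)$ for all
$S,T\subseteq E$, and it is \emph{monotone} if adding elements to a set never
lowers its value.

The input to \emph{monotone submodular maximization with a knapsack
constraint} (MSK) is a tuple $(E,f,w,W)$. Here $|E|=n$, the function
$f:2^E\to\mathbb{R}_{\geq 0}$ is monotone, submodular and accessed through a
value oracle, each $x\in E$ has a weight $w(x)>0$, and $W\geq 0$ is a
capacity. We write $w(S)=\sum_{x\in S}w(x)$ and call $S$ \emph{feasible} if
$w(S)\leq W$. The task is to maximize $f$ over the feasible sets. For unit
weights the greedy algorithm has ratio $1-e^{-1}$ \cite{NWF78}, and no larger
constant is achievable with polynomially many oracle calls \cite{NW78}.

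For general weights, the greedy heuristic ranks elements by marginal value per
unit of weight. On its own it can fail badly, since a light element may block
a heavy and valuable one. Building on Khuller, Moss and Naor \cite{KMS99},
Sviridenko \cite{Sv04} recovered the ratio $1-e^{-1}$ by restarting the
heuristic from every set of at most three elements. Kulik, Schwartz and
Shachnai \cite[Theorem~1.1]{KSS21} and, independently, Feldman, Nutov and
Shoham \cite{FNS23} proved that two elements are enough. Recently, Jiang et
al.\ \cite{JCZYC26} reached the same ratio with $O(n^2)$ oracle calls, using a
different algorithm and a considerably longer analysis.

This note gives a simpler proof of the theorem of \cite{KSS21,FNS23}.

\begin{thm}
\label{thm:main}
The algorithm that extends each feasible set of at most two elements by the
greedy heuristic, and returns the best result, is a
$(1-e^{-1})$-approximation for MSK. It makes $O(n^4)$ oracle calls and
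arithmetic operations.
\end{thm}

The idea is to split an optimal solution into its three \emph{heaviest}
elements $H$ and the rest $R$, and to start the heuristic from any two
elements of $H$. The third leaves a gap large enough for any element of $R$.
Hence no element of $R$ is blocked too early, and the classical argument gains
a $1-e^{-1}$ fraction of the value that $R$ adds to $H$. The starting pair
itself is worth, on average, at least $\frac23>1-e^{-1}$ of the value of $H$.
So each of the two parts is approximated separately.

The proof in \cite{KSS21} uses a piecewise exponential bounding function, a
differential comparison lemma, the log-sum inequality and three cases. The
simplest earlier proof we know, and the closest to ours, is
\cite[Lemmas~4--6]{FNS23}. It starts from the most \emph{valuable} pair of the
optimum and finds the first optimal element that ceases to fit during the run,
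with a separate case if there is none. It carries the value of this element
through the greedy recurrence as a loss term, bounds the loss by an exchange
argument against the chosen pair, and pays for it out of the value of that
pair. Choosing by weight removes the need for these steps. There is no blocked
element to track, no loss term, and no extremal pair to exchange against.
Indeed, once the optimal solution is fixed, our three pairs do not depend
on~$f$.

What is new here is the choice of pairs and the averaging over them; the other
ingredients are known. The recurrence in Section~\ref{sec:greedy} is that of
\cite{NWF78,Wo82,KMS99,Sv04}, in the form used in \cite[Lemma~5]{FNS23} but
without the loss term. Setting aside one optimal element to make room for the
others appears in \cite{YZA20,FNS23,KSS21,Wa25}; in \cite{KSS21,Wa25} it is the
heaviest element outside a starting set chosen by value.
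Inequality~\eqref{eq:pairs} below is the three-element case of Han's
inequality \cite{Ha78}, read for submodular functions. We prove all that we
use from these works.

\section{The Greedy Procedure with Spare Capacity}
\label{sec:greedy}

For $A,S\subseteq E$ let $f_A(S)=f(A\cup S)-f(A)$, and abbreviate $f_A(\{x\})$
to $f_A(x)$. We use two standard consequences of the definitions: $f_A$ is
again non-negative, monotone and submodular, and
$f_A(S)\leq\sum_{x\in S\setminus A}f_A(x)$. An element $x\notin A$
\emph{fits} if $w(A)+w(x)\leq W$.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}
\DontPrintSemicolon
\Input{An MSK instance $(E,f,w,W)$}
$A\leftarrow\emptyset$\;
\While{some element of $E\setminus A$ fits}{
  Among the elements that fit, add to $A$ one that maximizes $f_A(x)/w(x)$\;
}
Return $A$\;
\caption{$\greedy(E,f,w,W)$}
\label{alg:greedy}
\end{algorithm}

Ties in Algorithm~\ref{alg:greedy} are broken arbitrarily.\footnote{The
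pseudocode in \cite{KSS21} picks the best remaining element and discards it if
it does not fit. As $A$ only grows, a discarded element never fits later, so
this is the same procedure.} The procedure achieves the unit-weight guarantee
against any set that leaves room for one more of its own elements.

\begin{lemma}
\label{lem:greedy}
Let $(E,f,w,W)$ be an MSK instance, and let $R\subseteq E$ satisfy
$w(R)+w(r)\leq W$ for every $r\in R$. Then $\greedy(E,f,w,W)$ returns a set of
value at least $(1-e^{-1})f(R)$.
\end{lemma}

\begin{proof}
Suppose not, and write $\Delta(A)=f(R)-f(A)$. By monotonicity, every set $A$
held during the run has $\Delta(A)>e^{-1}f(R)\geq 0$. In particular
$R\not\subseteq A$, and so $w(R)>0$. Let $A$ be the last set of the run for
which
\begin{equation}
\label{eq:gap}
\Delta(A)\leq e^{-w(A)/w(R)}f(R);
\end{equation}
there is one, since $\emptyset$ qualifies. The two bounds on $\Delta(A)$ give
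$w(A)<w(R)$, so every element of the nonempty set $R\setminus A$ fits. Hence
the procedure adds a further element $a$, and by the greedy rule
\[
\Delta(A)\leq f_A(R)\leq\sum_{r\in R\setminus A}f_A(r)
\leq w(R)\cdot\frac{f_A(a)}{w(a)}.
\]
Since $\Delta(A)>0$, it follows that
\[
\Delta(A\cup\{a\})=\Delta(A)-f_A(a)
\leq\left(1-\frac{w(a)}{w(R)}\right)\Delta(A)
\leq e^{-w(a)/w(R)}\Delta(A).
\]
Thus $A\cup\{a\}$ also satisfies \eqref{eq:gap}, a contradiction.
\end{proof}

\section{The Greedy Based Algorithm with Two Guesses}
\label{sec:enum}

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}
\DontPrintSemicolon
\Input{An MSK instance $(E,f,w,W)$ and an integer $\kappa\geq 0$}
\For{each feasible $G\subseteq E$ with $|G|\leq\kappa$}{
  $S_G\leftarrow G\cup\greedy(E,f_G,w,W-w(G))$\;
}
Return a set $S^*$ of largest value among the sets $S_G$\;
\caption{$\enum_\kappa(E,f,w,W)$}
\label{alg:enum}
\end{algorithm}

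The algorithm of Theorem~\ref{thm:main} is Algorithm~\ref{alg:enum} with
$\kappa=2$. Each set $S_G$ is feasible by construction.

\begin{lemma}
\label{lem:enum}
The output $S^*$ of $\enum_2$ satisfies $f(S^*)\geq(1-e^{-1})f(Y)$ for every
feasible set $Y$.
\end{lemma}

\begin{proof}
If $|Y|\leq 2$ then $f(S^*)\geq f(S_Y)\geq f(Y)$. Otherwise, let
$H=\{x,y,z\}$ consist of three heaviest elements of $Y$, and let
$R=Y\setminus H$.

Let $G$ be any of the three pairs in $H$. Every $r\in R$ satisfies
$w(R)+w(r)\leq w(R)+w(H\setminus G)\leq W-w(G)$. So Lemma~\ref{lem:greedy}
applies to $R$ in the instance $(E,f_G,w,W-w(G))$, and
\begin{equation}
\label{eq:run}
f(S^*)\geq f(S_G)\geq f(G)+(1-e^{-1})f_G(R)\geq f(G)+(1-e^{-1})f_H(R),
\end{equation}
where the last step is submodularity for the sets $G\cup R$ and $H$. Two more
uses of submodularity, with $f(\emptyset)\geq 0$, give
\begin{equation}
\label{eq:pairs}
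f(\{x,y\})+f(\{x,z\})+f(\{y,z\})\geq f(H)+f(\{x\})+f(\{y,z\})\geq 2f(H).
\end{equation}
Averaging \eqref{eq:run} over the three pairs and using $e<3$, we obtain
\[
f(S^*)\geq\tfrac23 f(H)+(1-e^{-1})f_H(R)
\geq(1-e^{-1})\bigl(f(H)+f_H(R)\bigr)=(1-e^{-1})f(Y).\qedhere
\]
\end{proof}

The algorithm calls $\greedy$ for $O(n^2)$ sets $G$. Each call has at most $n$
iterations, and each iteration takes $O(n)$ oracle calls and arithmetic
operations. Together with Lemma~\ref{lem:enum}, this proves
Theorem~\ref{thm:main}.

The proof also shows why two is the right number of guesses. For $\enum_1$,
let $H=\{x,y\}$ consist of two heaviest elements, and replace \eqref{eq:pairs}
by $f(\{x\})+f(\{y\})\geq f(H)$. The coefficient $\frac23$ becomes $\frac12$,
which gives the known ratio $\frac12$ (see \cite{Wa25}). A three-element
example in \cite[Section~3]{KSS21} shows that $\enum_1$ does no better. Two
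guesses are therefore necessary and sufficient, because
$\frac12<1-e^{-1}<\frac23$.

\end{document}
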